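# What a Single Record Is Worth: The Minimax Trade-off between Paired and Outcome-Only Data in Encoder–Decoder Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many patients in medical databases have only one recorded encounter, so they have outcomes but no history. Yin et al. (2025) proposed to use these single records through a decoder shared with the patients who do have a history, and analyzed the linear case. We determine how many paired records the nonlinear model requires as a function of the number of single records. The encoder class is arbitrary, and the decoder is any bounded map from $M$ latent states to $q$ outcomes. The upper and lower bounds match in all parameters up to subpolynomial factors, and they extend to Hölder decoders on a continuous latent space. The trade-off is a staircase. For weak signals and constant relative accuracy, the number of decoder parameters that the paired data must pay for falls through $Mq,\ M^2,\ M^{4/3},\ M^{6/5},\dots$ as single records accumulate. These gains occur even though the single records cannot locate the values of the decoder. Methods that use only their first two moments stop at $M^2$.

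## 1 Introduction

Risk models built from health records regress outcomes on medical history, and patients seen only once are usually dropped. The loss can be large: in the study of Yin et al. (2025), such patients account for 1,408 of 1,895 suicide attempts. Those authors model the primary and surrogate outcomes jointly. An encoder maps history to a latent representation, and a decoder maps that representation to the outcomes. Since the decoder is shared, patients without a history can help to train it.

Their theory treats a linear decoder. With $n$ paired records, $N$ single records and a weight $\lambda$, it bounds the error of the loading space by $\sqrt{q/(n+\lambda N)}$. Their framework is nonlinear, however, and its purpose is prediction. How many paired records can single records replace in that setting, under the best possible method?

Existing work does not answer this question. Efficiency theory for missing covariates and unmatched samples concerns a fixed parametric regression (Robins et al., 1995; Balabdaoui and Chen, 2026). Nonparametric reduced-rank methods learn a linear subspace of the outcomes (Brogat-Motte et al., 2022). Taken alone, single records form a high-dimensional mixture, for which Doss et al. (2023) obtain optimal rates when the number of components is bounded.

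The closest result is that of Diakonikolas and Kane (2020). From the moments of order $2k$ of an $M$-component mixture, they compute a cover of the component means of logarithmic size roughly $M^{1/k}$. This leaves about $M^{1+1/k}$ parameters for the whole tuple of means. Their covering theorem is essentially optimal for one point at a time. We find that, at constant relative accuracy, the correct count for the tuple is $M^{1+1/(2k-1)}$. We also determine the number of single records needed at each order and the dependence on accuracy and rarity, allowing any number of additional components.

The upper bound has two main ideas. First, the single records produce a list of decoders, from which the paired records choose. This division of labor comes from semi-verified learning (Charikar et al., 2017; Chen et al., 2025). Second, each latent state contributes positively to the even moments in the direction of whatever is still unknown about it. The rest of the population can cancel this contribution only by being statistically dependent on that state, and the dependence can be bounded. For this we combine random conditioning (Montanari, 2008; Raghavendra and Tan, 2012) with Gaussian side information (Eldan, 2020; El Alaoui and Montanari, 2022) at many strengths. The lower bound uses moment matching, in the tradition of Lepski et al. (1999), to show that all the cancellation allowed by this argument can occur.

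Section 2 gives the model, Section 3 the results, and Section 4 their limitations. Proofs are in the Appendix.

## 2 Hybrid Encoder–Decoder Framework

### 2.1 Setup & Formulation

Let $M\ge8$, and let $\mathcal H$ be a known class of encoders $h:\mathcal X\to[M]$, at least one of which is onto. Let $p<\infty$ be its Natarajan dimension. This is the largest number of points at each of which two distinct states can be named so that every selection of named states is realized by an encoder. We adopt the usual measurability conventions for $\mathcal H$.

We observe two independent i.i.d. samples, $(X_i,Y_i)_{i\le n}$ and $(\widetilde Y_i)_{i\le N}$ with $N\ge1$, where
$$
Y_i=g(h(X_i))+E_i,\qquad \widetilde Y_i=U_i+\widetilde E_i,\qquad X_i\sim P_X,\quad U_i\sim\nu .
$$
Outcomes lie in $\mathbb R^q$ and are measured from a known baseline. The encoder $h\in\mathcal H$, the decoder $g$ and the laws $P_X,\nu$ are unknown. Write $\mathbb B(\theta)$ for the Euclidean ball of radius $\theta$.

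**Assumption 1 (Signal).** The values of $g$ and the support of $\nu$ lie in $\mathbb B(\theta)$, where $\theta\le1$.

**Assumption 2 (Overlap).** $\nu(\{g(j)\})\ge\pi$ for every $j$, where $0<\pi\le1/M$.

**Assumption 3 (Noise).** Given $X_i$, the coordinates of $E_i$ are independent, and each has moment generating function at most $e^{t^2/2}$. The same holds for $\widetilde E_i$ given $U_i$. These conditional laws are otherwise unknown.

Assumption 2 is the sharing of the decoder. Each state occurs among the single records with prevalence at least $\pi$, and that population may also contain states of its own. Assumption 3 covers binary, Gaussian and mixed outcomes with unknown unequal variances. The normalization in Assumption 1 is that of Doss et al. (2023).

### 2.2 Estimation Criterion

For $0<\varepsilon\le\theta/4$, let $n^\star(N)$ be the least $n$ for which some estimator satisfies
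$$
\mathbb E\int\|\widehat f(x)-g(h(x))\|^2\,dP_X(x)\le\varepsilon^2
$$
throughout the model. Estimators may be randomized and may know $\pi$, $\theta$ and $\varepsilon$.

## 3 Minimax Theory & Its Consequences

### 3.1 The Trade-off

Consider $S$ states whose means vary freely in $d$ dimensions. Call a real pair $(S,d)\in[1,M]\times[1,q]$ *$N$-hidden* if, for every integer $k\ge1$, at least one of the following holds:
$$
\pi\Bigl(\frac{d\varepsilon^2}{\theta^2}\Bigr)^{k}\le\min\Bigl\{1,\sqrt{d/S}\Bigr\}\quad\text{(masked at }k),
\qquad
N\pi^2\varepsilon^{4k}\le d\quad\text{(faint at }k).
$$
The first condition says that other patients can cancel the contribution of these states to the moments of order $2k$. The second says that the contribution is lost in sampling noise. Define
$$
D(N)=\max\{Sd:\ (S,d)\text{ is }N\text{-hidden}\}.
$$
This function is nonincreasing. Since $(M,1)$ is always hidden, $M\le D(N)\le Mq$.

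**Theorem 3.1 (Minimax Number of Paired Records).** *Let $T=(p+1)qN/(\pi\varepsilon)$. For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that with $A=T^\delta$,*
$$
\frac{p+D(AN)}{CA\,\varepsilon^2}\ \le\ n^\star(N)\ \le\ CA\,\frac{p+D(N/A)}{\varepsilon^2}.
$$
*The lower bound holds already for binary outcomes.*

When the parameters are polynomially related, this determines the exponent of $n^\star$ except at its jumps. The paired records always pay for the encoder. Of the $Mq$ decoder parameters, they pay for $D(N)$.

### 3.2 The Staircase

**Proposition 3.2.** *Let $\pi=1/M$, $\varepsilon=\theta/4$ and $q\ge M$. If $N\le qM^2\varepsilon^{-4}$, then $D(N)=Mq$. If $k\ge1$ and*
$$
\max\Bigl\{qM^2\varepsilon^{-4},\ \max_{2\le j\le k}16M^{2+\frac1{j-1}}\varepsilon^{-4j}\Bigr\}<N\le M^{2+\frac1{2k-1}}\varepsilon^{-4k-4},
$$
*then $M^{1+1/(2k-1)}\le D(N)\le256\,M^{1+1/(2k-1)}$.*

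For example, take $q=M^2$, $\varepsilon=M^{-1/2}$ and $N=M^\gamma$. The definition of $D$ gives the following exponents as $M\to\infty$.

| $\gamma$ | $(0,6)$ | $(6,7)$ | $(7,\frac{25}3)$ | $(\frac{42}5,\frac{51}5)$ | $(\frac{143}{14},\frac{85}7)$ |
|---|---|---|---|---|---|
| $\log_M D(N)$ | $3$ | $2$ | $4/3$ | $6/5$ | $8/7$ |

The first two transitions are jumps, and the later ones are short linear ramps. Thus single records have no fixed exchange rate against paired records. For a signal of constant size the steps merge: if $q$ is polynomial in $M$ and $N=qM^{2+\kappa}$ with $\kappa>0$, then $D(N)=O(M)$.

The gains do not come from estimating the decoder's values. Suppose the single records could supply, with high probability, polynomially many points that approximate every $g(j)$ within $\varepsilon/4$. The argument of Appendix A.2 would then give $n^\star\le T^{o(1)}(p+M)/\varepsilon^2$. For $p\le M$, this contradicts Theorem 3.1 on every plateau in the table.

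The plateaus are also not caused by differences between the two populations.

**Theorem 3.3 (Identical Populations).** *Let $M$ be even and large. Restrict the model so that $h$ is known, $h(X)$ is uniform on $[M]$, and $\widetilde Y$ has the law of $Y$.*

*(a) Fix $k\ge1$ and let $m=\min\{q,(M/\log M)^{1/(2k-1)}\}$. If $N\le c_kmM^2\varepsilon^{-4k-4}$, then $n^\star(N)\ge c_kMm/\varepsilon^2$.*

*(b) An estimator that uses the single records only through $\sum_i\widetilde Y_i$ and $\sum_i\widetilde Y_i\widetilde Y_i^{\rm T}$ needs $n\ge cMm/\varepsilon^2$, where $m=\min\{q,M/\log(N+1)\}$.*

Part (b) applies to the closed-form least-squares estimator of Yin et al. (2025), for every rank and weight.

### 3.3 Continuous Latent Variables

**Theorem 3.4 (Hölder Decoders).** *Fix $r\ge1$ and $\beta\in(0,1]$. Let $h$ be the identity on $[0,1]^r$, and let $g:[0,1]^r\to\mathbb B(1)$ satisfy $\|g(x)-g(x')\|\le\|x-x'\|_\infty^\beta$. Replace Assumption 2 by $\nu\ge\frac18\nu_g$, where $\nu_g$ is the image of Lebesgue measure under $g$. For small $\varepsilon$, the bounds of Theorem 3.1 hold with $p=0$, $\theta=1$ and $M=1/\pi=\lceil\varepsilon^{-r/\beta}\rceil$. The constant now depends on $\delta,r,\beta$.*

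Suppose $q\ge\varepsilon^{-2}$, with $q$ and $N$ polynomial in $1/\varepsilon$. Up to factors $\varepsilon^{o(1)}$, the paired sample size is $q\varepsilon^{-2-r/\beta}$ until $N$ reaches $q\varepsilon^{-4-2r/\beta}$. Beyond that point it is at most $\varepsilon^{-4-2r/\beta}$, which does not involve the number of outcomes. Its exponent decreases to $4+r/\beta$ as the exponent of $N$ grows.

## 4 Discussion

Theorem 3.1 gives the worst-case value of single records for a bounded nonlinear decoder. Much of that value can lie in moments above the second.

Several questions remain. The upper bound uses the minimax theorem and exponentially long lists, so it does not provide an efficient algorithm. The loss is summed over all outcomes, and the optimal rate for one primary outcome may differ. Signals with $\theta\gg1$ are not treated. Finally, for identical populations we match the upper bound on the plateaus at constant relative accuracy. On the ramps, and when $\varepsilon\ll\theta$, our lower bound uses a single-record population with additional states, and identical populations may permit better rates.

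# Appendix

Constants $c,C$ depend only on $\delta$, and on $k,r,\beta$ where these are fixed in a statement. Mutual information is written $\mathrm I$.

## A Proofs of the Upper Bounds

We may assume that $T$ exceeds a large constant. Otherwise all parameters are bounded, and a net of decoders can replace the list constructed below.

### A.1 From Single Records to a List of Decoders

**Proposition A.1.** *Fix $C_0$, and let $T$ be large. Suppose $M\le M'\le M(\log T)^{C_0}$ and $\pi(\log T)^{-C_0}\le\pi'\le1/M'$. There is a randomized rule mapping the single records to a list $\mathcal L\subset\mathbb B(\theta)^{M'}$, with $\log|\mathcal L|\le T^{2\delta/3}D(N/A)$, that has the following property. If $v_1,\dots,v_{M'}\in\mathbb B(\theta)$ satisfy*
$$
\nu\{u:\|u-v_j\|\le\varepsilon/\log T\}\ge\pi'\quad\text{for all }j,\tag{1}
$$
*then, with probability at least $1-T^{-3}$, some $u\in\mathcal L$ has $\max_j\|u_j-v_j\|\le\varepsilon/4$.*

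If $N\le A$, then $D(N/A)=Mq$ and a net suffices. Otherwise put
$$
N_1=\lfloor N/\log^4T\rfloor,\qquad G=T^{\delta/2},\qquad B=2G\,(M'/M)\,D(N/A).
$$
Independently round each coordinate of each record to a neighboring integer, preserving its mean. The sample space is now countable. Given $U$, the coordinates remain independent, with mean vector $U$ and variances at most $2$.

**Lemma A.2 (One Round).** *Fix a nonempty $\mathcal J\subset[M']$, centers $(c_j)_{j\in\mathcal J}$ and a radius $\rho\ge\varepsilon/4$. There is a randomized rule mapping $N_1$ records to at most $e^{CB\log T}$ tuples $(c'_j)_{j\in\mathcal J}$ with the following property. If (1) holds and $\|v_j-c_j\|\le\rho$ on $\mathcal J$, then with probability at least $1/2$ some tuple has $\|v_j-c'_j\|\le\rho/2$ for at least half of $j\in\mathcal J$.*

*Proof.* Put $a_j=(v_j-c_j)/\rho$. We take $(c_j'-c_j)/\rho$ in a fixed finite $1/4$-net of the unit ball. The randomized rules then form a countable product of finite-dimensional simplices, which is compact and convex.

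For each parameter $\vartheta=(v,\nu,\text{noise laws})$, the success probability is affine and continuous in the rule. By the minimax theorem on finite parameter sets, followed by compactness, it suffices to achieve average success probability $1/2$ under every finitely supported prior. Fix such a prior.

**Side information.** Let $d_\ell=2^\ell B/M'$ and $S_\ell=\lceil B/d_\ell\rceil\le M'$. Let $L\ge0$ be the least integer with $d_L\ge2^{10}q$. Then $d_0\ge2G$ and $L\le C\log T$.

A *probe of strength $t$* consists of a uniform index $J\in\mathcal J$ and the path $Z_s=sa_J+W_s$, $0\le s\le t$. Here $W$ is an independent standard Brownian motion in $\mathbb R^q$. Comparison with a driftless path shows that a probe carries information at most $t/2$ about $\vartheta$. This also holds conditionally on other records and probes.

Draw independent uniform counts $\sigma\in\{0,\dots,N_1-1\}$ and $\sigma_\ell\in\{0,\dots,S_\ell-1\}$ for $\ell<L$. Let $\mathcal G$ consist of these counts, the first $\sigma$ records, and $\sigma_\ell$ probes of strength $2d_\ell$ for each $\ell<L$. For one further probe, define
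$$
\widehat a(t)=\mathbb E[a_J\mid\mathcal G,J,Z_{[0,t]}],\qquad w_\ell=\widehat a(2d_\ell)-\widehat a(d_\ell),\qquad\gamma_\ell=\mathbb E\|w_\ell\|^2 .
$$
Orthogonality of martingale increments, and comparison with the estimator $Z_{d_L}/d_L$, give
$$
\mathbb E\|a_J-\widehat a(d_0)\|^2\le\sum_{\ell<L}\gamma_\ell+2^{-10}.\tag{2}
$$
We claim that every $\gamma_\ell\le2^{-10}/L$. Suppose this fails at some level, and write $d,S,w,\gamma$ for its quantities.

We have $\|w\|\le2$. Also $a_J-\widehat a(t)=-(W_t-\mathbb E[W_t\mid\mathcal G,J,Z_{[0,t]}])/t$. Conditional Jensen's inequality therefore gives, for fixed $u$ and $s\ge2$,
$$
\mathbb E[\,|\langle u,w\rangle|^s\mid\mathcal G]^{1/s}\le C\|u\|\sqrt{s/d}.\tag{3}
$$

Let $\Pi$ be the further probe up to time $2d$. Draw a fresh record $(U,\widetilde Y)$ and put $V=U+\theta\xi/\sqrt d$, with $\xi$ an independent standard Gaussian vector. Then
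$$
\mathrm I(\Pi;\widetilde Y\mid\mathcal G)\le d/N_1,\qquad \mathrm I(\Pi;V\mid\mathcal G)\le d/(2S).\tag{4}
$$
For the first bound, average over $\sigma$ and use the chain rule. The left side becomes $1/N_1$ times the conditional information between $\Pi$ and $N_1$ records. That information is at most what $\Pi$ carries about $\vartheta$, hence at most $d$. For the second bound, average in the same way over the number of probes at this level. The information that $V$ carries about $\vartheta$ is at most $d/2$, by comparison with $\theta\xi/\sqrt d$.

Let $P$ be the joint law of these variables. Let $Q$ be the law under which $(U,\widetilde Y,V)$ is instead generated from an independent draw from the posterior of $\vartheta$ given $\mathcal G$. The two quantities in (4) are the Kullback–Leibler divergences between $P$ and $Q$ on $(\mathcal G,\Pi,\widetilde Y)$ and on $(\mathcal G,\Pi,V)$.

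For $1\le k\le k_0:=\lceil4/\delta\rceil$, define
$$
\phi(y)=\sum_{b_1,\dots,b_{2k}\text{ distinct}}\ \prod_{i=1}^{2k}w_{b_i}y_{b_i},\qquad
\Delta=\mathbb E_P\phi(U)-\mathbb E_Q\phi(U).
$$
Since $\phi$ is multilinear, $\Delta$ is unchanged when $U$ is replaced by $\widetilde Y$ or by $V$.

**Bounding $\Delta$ from above.** Expand $\phi(\widetilde Y)$ in the conditionally orthogonal monomials of $\widetilde Y-U$. Because $\sum_b|w_bU_b|\le2$ and $\|w\|\le2$, its second moment is at most $C$ under both laws. Cauchy–Schwarz bounds $|\Delta|$ by $C$ times their Hellinger distance on $(\mathcal G,\Pi,\widetilde Y)$. Hence (4) gives
$$
\Delta\le C\sqrt{d/N_1}.\tag{5}
$$

**Bounding $\Delta$ from below.** Let $w\circ y$ be the coordinatewise product. By Newton's identities, $\phi(y)-\langle w,y\rangle^{2k}$ is a combination of products of power sums of $w\circ y$, each containing a power sum of order $i\ge2$. Such a sum is bounded in absolute value by $\|w\circ y\|^i$. Young's inequality yields
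$$
|\phi(y)-\langle w,y\rangle^{2k}|\le\tfrac12\langle w,y\rangle^{2k}+C\|w\circ y\|^{2k}.\tag{6}
$$

Put $F=\phi(V)$ and $s=\lceil2\log T\rceil$. We have
$$
\|w\circ V\|\le\theta\|w\|_\infty+2\theta\|\xi\|_\infty/\sqrt d .
$$
By (3), this has $L^{2ks}$ norm at most $C\theta\sqrt{\log T/d}$ under both laws. Under $Q$ the same bound holds for $\langle w,V\rangle$, because $U$ and $w$ are independent given $\mathcal G$.

Set $b=C'(\theta^2\log T/d)^k$ with $C'$ large. By (6), both $\|F\|_{L^s(Q)}$ and $\|F_-\|_{L^s(P)}$ are at most $b/e$. Consequently $\mathbb E_Q(F-b)_+$ and $\mathbb E_P(F_--b)_+$ are at most $be^{-s}\le bT^{-2}$. Apply Pinsker's inequality and (4) to $F$ clipped to $[-b,b]$. This gives
$$
\Delta\ge\mathbb E_P(F-b)_+-2b\min\{1,\sqrt{d/S}\}-2bT^{-2}.\tag{7}
$$

Let $P_1$ be obtained from $P$ by drawing $U$ from $\nu$ conditioned on the ball in (1) around $v_J$. Then $P\ge\pi'P_1$, and the law of $(\vartheta,\mathcal G,\Pi)$ is unchanged. The martingale property gives $\mathbb E\langle w,c_J\rangle=0$ and $\mathbb E\langle w,a_J\rangle=\gamma$. As $\gamma\ge c/\log T$ and $T$ is large,
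$$
\mathbb E_{P_1}\langle w,U\rangle\ge\rho\gamma-\varepsilon\sqrt\gamma/\log T\ge\varepsilon\gamma/8 .
$$
By (6), (3) and Jensen's inequality,
$$
\mathbb E_P(F-b)_+\ge\pi'\bigl(\mathbb E_{P_1}\phi(U)-b\bigr)\ge\pi'\bigl(\tfrac12(\varepsilon\gamma/8)^{2k}-2b\bigr).\tag{8}
$$

**Combining the bounds.** Both $\pi'$ and $T^{-2}$ are at most $1/M'\le\min\{1,\sqrt{d/S}\}$. Thus (5), (7) and (8) give, with $\Lambda=(\log T)^C$,
$$
\pi\varepsilon^{2k}\le\Lambda\max\Bigl\{(\theta^2/d)^k\min\{1,\sqrt{d/S}\},\ \sqrt{d/N}\Bigr\},\qquad1\le k\le k_0.\tag{9}
$$
Put $d'=d/G\in[1,q]$ and $S'=\min\{S,M\}$. We check that $(S',d')$ is $(N/A)$-hidden.

For $k\le k_0$, if the first term attains the maximum in (9), the pair is masked at $k$, since $\Lambda\le\sqrt G$. If the second does, it is faint at $k$, since $\Lambda^2G\le A$.

For $k>k_0$, consider (9) at $k_0$. If the second term attains the maximum, faintness persists at all larger orders. If the first does, then $d\varepsilon^2/\theta^2\le(\Lambda/\pi)^{1/k_0}\le G$. Hence $d'\varepsilon^2/\theta^2\le1$, and the pair is masked at every order because $\pi\le1/M$.

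However, $S'd'\ge(M/M')B/G=2D(N/A)$. This contradiction proves the claim, so the left side of (2) is at most $2^{-9}$.

**Removing the side information.** Give each $j\in\mathcal J$ its own path of strength $d_0$. Let $\widehat a_j$ be the conditional mean of $a_j$ given that path and $\mathcal G$. Call $\widehat a=(\widehat a_j)$ *good* if the average of $\|a_j-\widehat a_j\|^2$ is at most $1/32$. This has probability at least $15/16$.

Let $\mathcal R$ consist of all $N_1$ records and the counts. Then
$$
\mathrm I(\vartheta;\widehat a\mid\mathcal R)\le M'd_0/2+\sum_{\ell<L}(S_\ell-1)d_\ell\le(L+1)B=:B'.
$$
By Markov's inequality, with probability at least $3/4$ the law of $\widehat a$ given $(\vartheta,\mathcal R)$ has two properties. It gives the good set mass at least $1/2$, and its divergence from the law given $\mathcal R$ alone is at most $8B'$. By data processing, the latter law then gives the good set mass at least $\frac14e^{-16B'}$.

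Draw $\lceil8e^{16B'}\rceil$ independent tuples from that law, which depends only on $\mathcal R$ and the prior. One is good with probability at least $\frac34(1-e^{-2})>\frac12$. In a good tuple, at least half of the errors are at most $1/4$. Rounding to the net leaves them at most $1/2$. ∎

*Proof of Proposition A.1.* Start with centers $0$, radius $\rho=\theta$ and $\mathcal J=[M']$. Apply Lemma A.2 to $\lceil4\log_2T\rceil$ fresh batches and pool the lists. Branch over every listed tuple and every subset containing at least half of $\mathcal J$. On each branch, update the centers in that subset and remove it from $\mathcal J$.

After at most $1+\log_2M'$ rounds, $\mathcal J$ is empty. Then halve $\rho$, reset $\mathcal J$, and continue until $\rho\le\varepsilon/4$. Finally, project the centers onto $\mathbb B(\theta)$.

There are $O(\log^2T)$ rounds. Branches in the same round share batches, so $O(\log^3T)$ batches suffice. A correct branch fails to have a correct continuation with probability at most $T^{-4}$. The total failure probability is therefore at most $T^{-3}$. Since $B\ge M'$, the final list has logarithmic size $O(B\log^3T)\le T^{2\delta/3}D(N/A)$. ∎

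### A.2 From the List to a Predictor

Write $f=g\circ h$. Let $\widehat f$ be the least-squares estimator, based on $n$ pairs, over a finite class $\mathcal F$ of maps into $\mathbb B(1)$. With norms in $L^2(P_X)$,
$$
\mathbb E\|\widehat f-f\|^2\le3\min_{f'\in\mathcal F}\|f'-f\|^2+12\log|\mathcal F|/n.\tag{10}
$$
To see this, let $\zeta_{f'}=\|Y-f'(X)\|^2-\|Y-f(X)\|^2$. Assumption 3 gives
$$
\mathbb Ee^{-\zeta_{f'}/4}\le\mathbb Ee^{-\|f'(X)-f(X)\|^2/8}\le e^{-\|f'-f\|^2/12}.
$$
Hence $\mathbb E\max_{f'}\{n\|f'-f\|^2/12-\sum_i\zeta_{f',i}/4\}\le\log|\mathcal F|$, which implies (10).

For Theorem 3.1, apply Proposition A.1 with $v_j=g(j)$, $M'=M$ and $\pi'=\pi$. On the first half of the paired covariates, $\mathcal H$ induces at most $(nM^2)^p$ patterns (Natarajan, 1989). Keep one encoder for each pattern. By the realizable sample bound of Blumer et al. (1989), the encoder $h'$ with the true pattern satisfies
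$$
\mathbb EP_X(h'\ne h)\le C(p+1)\log(nM)/n .
$$
Apply (10) on the second half to all compositions of retained encoders and listed decoders. The risk is at most
$$
\frac{3\varepsilon^2}{16}+12T^{-3}+C\,\frac{(p+1)\log(nM)+T^{2\delta/3}D(N/A)}n .
$$
This proves the upper bound.

For Theorem 3.4, partition $[0,1]^r$ into $M'$ equal cubes, with $M\le M'\le M(\log T)^C$, on each of which $g$ varies by at most $\varepsilon/\log T$. The values of $g$ at their centers satisfy (1) with $\pi'=1/(8M')$. With probability at least $1-T^{-3}$, the list yields a piecewise constant function uniformly within $\varepsilon/2$ of $g$. Now apply (10). ∎

## B Proofs of the Lower Bounds

Throughout, $\rho=4\varepsilon\le\theta$. Unless stated otherwise, outcomes are conditionally independent signs with the prescribed means.

### B.1 Technical Lemmas

**A baseline bound.** We always have
$$
n^\star\ge c(p+M)/\varepsilon^2.\tag{11}
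$$
Take $\nu$ uniform on $\pm\rho e_1$ and every $g(j)\in\{\pm\rho e_1\}$. The single records then have a fixed law. Varying $g$ with an onto encoder gives $M$ covariate values with freely chosen signs. Alternatively, fix signs for the states that separate at least half of the named pairs on a shattered set; random signs do so on average. Varying $h$ then gives at least $p/2$ free signs. With $P_X$ uniform on $m$ such points, Assouad's lemma gives risk at least $\rho^2/4$ when $n\le cm/\rho^2$. This proves (11).

For integers $S,d$ and $\omega=(\omega_j)_{j\le S}\in\{\pm1\}^{S\times d}$, put $g(j)=\rho\omega_j/\sqrt d$, padded with zeros. Fix an onto encoder, and let $P_X$ be uniform on one preimage of each $j\le S$.

**Lemma B.1.** *Let $Sd\ge40$, and let $\omega$ be uniform on a set containing at least half of all sign arrays. Suppose the single records, or the statistic of them that the estimator uses, carry information at most $Sd/64$ about $\omega$. Then the average risk exceeds $\varepsilon^2$ whenever $n\le Sd/(64\rho^2)$.*

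*Proof.* A paired record has divergence at most $\rho^2$ from one with zero means, so the total information is at most $Sd/32$. A Hamming ball of radius $Sd/4$ has prior mass at most $2e^{-Sd/8}$. By Fano's inequality, an estimate of $\omega$ has at least $Sd/4$ wrong signs with probability at least $1/2$. Each wrong sign of $\widehat f$ costs at least $\rho^2/(Sd)$. The risk is therefore at least $\rho^2/8=2\varepsilon^2$. ∎

For a tensor $\Gamma$ of order at least two on $\mathbb R^d$, let $\|\Gamma\|_\flat$ be the largest operator norm of a matrix obtained by dividing its indices into two nonempty groups. Then $\|\Gamma\|_\flat\le\|\Gamma\|_F\le\sqrt d\,\|\Gamma\|_\flat$.

**Lemma B.2.** *For each $K\ge2$ there is $c_K>0$, independent of $d$, with the following property. Let $\Gamma_m$, $2\le m\le K$, be symmetric tensors of order $m$ with $\|\Gamma_m\|_\flat\le c_K$. Then some centered random vector $R\in\mathbb R^d$ has cumulant tensors $\mathrm{Id}+\Gamma_2,\Gamma_3,\dots,\Gamma_K$. Its coordinates are polynomials of degree less than $K$ in a standard Gaussian vector $\xi$.*

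*Proof.* For symmetric tensors $H=(H_2,\dots,H_K)$, use Wick products to define
$$
R_b=\sum_{m=2}^K\ \sum_{b_2,\dots,b_m}H_m(b,b_2,\dots,b_m)\,{:}\xi_{b_2}\cdots\xi_{b_m}{:}\,.
$$
The diagram formula (Peccati and Taqqu, 2011) expresses the $m$th cumulant as a sum of contractions. Each has $m$ vertices carrying tensors from $H$. The first index at each vertex is free. The other indices are paired between distinct vertices so that the resulting graph is connected.

Each contraction has $\flat$-norm at most the product of the norms at its vertices. Indeed, divide the free indices, and hence the vertices, into nonempty sets of inputs and outputs. List the input vertices in decreasing graph distance from the output set. Then list the output vertices in increasing distance from the input set. Every input vertex has a later neighbor, and every output vertex has an earlier one. Orient the edges forward. Counting its free index, each vertex now has both an incoming and an outgoing index. The flattened contraction is thus a composition of flattenings of its tensors, each tensored with an identity, which gives the bound.

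It follows that the map $\Psi$ from $H$ to the cumulants of orders $2,\dots,K$ is polynomial, with second derivative bounded on bounded sets independently of $d$, in the maximum $\flat$-norm.

At $H^0=(\mathrm{Id},0,\dots,0)$ we have $\Psi(H^0)=H^0$. Only star graphs contribute to the derivative there, so $\Psi'(H^0)$ multiplies the component of order $m$ by $m!$. For small $c_K$, the map
$$
H\mapsto H-\Psi'(H^0)^{-1}\bigl(\Psi(H)-H^0-\Gamma\bigr)
$$
is a contraction of a small ball around $H^0$. Its fixed point gives $R$. ∎

### B.2 Lower Bounds in Theorems 3.1 and 3.4

Let $(S_*,d_*)$ be $AN$-hidden with $S_*d_*=D(AN)$. If $T$ is bounded or $d_*\le T^{\delta/2}$, then (11) suffices. Otherwise put
$$
S=\lceil S_*/8\rceil,\qquad d=\lfloor d_*T^{-\delta/4}\rfloor,\qquad\eta=\rho/\theta,\qquad\tau=\theta/\sqrt d .
$$

Let $k_1$ be the least order at which $(S_*,d_*)$ is faint. Then $k_1\le k_0:=\lceil8/\delta\rceil$. Otherwise the pair is masked at $k_0$, so $d_*\varepsilon^2\le T^{\delta/8}$ and $\varepsilon^{4k_0}\le T^{-6}$. This would make it faint at $k_0$.

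Use the decoders of Lemma B.1, with $g(j)=0$ for $j>S$. For a measure $\mu$ on $[-1,1]^d$ and $\alpha\subset[d]$, write $x^\alpha=\prod_{b\in\alpha}x_b$ and $\widehat\mu(\alpha)=\int x^\alpha d\mu$. Let
$$
\mu_0=\pi\delta_0+\pi\sum_{j\le S}(\delta_{\eta\omega_j}+\delta_{-\eta\omega_j}).
$$
Its mass is at most $3/4$. For $|\alpha|=m\ge1$,
$$
\widehat\mu_0(\alpha)=c_m\pi\eta^m\sum_j\omega_j^\alpha,\qquad|c_m|\le C,\qquad c_m=0\text{ for odd }m.\tag{12}
$$

We will construct a probability measure $\mu_1$, depending on $\omega$. Let $\mu$ be $\mu_0+\frac14\mu_1$ with the remaining mass placed at zero, and let $\nu$ be the image of $\mu$ under $x\mapsto\tau x$. Assumptions 1–3 then hold. By Parseval's identity, the divergence of one single record from uniform signs is
$$
\chi^2=\sum_{\alpha\ne\varnothing}\tau^{2|\alpha|}\widehat\mu(\alpha)^2.\tag{13}
$$

**Bounding the moments to be cancelled.** Fix an even constant $K\ge\max\{2k_0,24/\delta\}$. Put $\lambda=(\log T)^K$ and $z=\lambda^2\eta^2d$. For $m\le2k_1-2$, let $t_m$ be the symmetric tensor with entry $-4\lambda^m\widehat\mu_0(\alpha)$ at distinct indices forming $\alpha$. Its entries at repeated indices are zero, and $t_m=0$ for odd $m$.

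For uniform $\omega$ and even $m$,
$$
\mathbb E\|t_m\|_F\le C\pi\sqrt S\,z^{m/2},\qquad
\mathbb E\|t_m\|_\flat\le C(\log T)\,\pi z^{m/2}\max\{1,\sqrt{S/d}\}.\tag{14}
$$
The first bound is a variance calculation. For the second, let $Z_j$ be a flattening of $\omega_j^{\otimes m}$ with repeated-index entries set to zero. These matrices are independent and centered, with $\|Z_j\|_{\rm op}\le d^{m/2}$. An entry of $\mathbb EZ_jZ_j^{\rm T}$ or $\mathbb EZ_j^{\rm T}Z_j$ vanishes unless its two index tuples are permutations of each other. Both matrices therefore have norm at most $Cd^{m-1}$. The matrix Bernstein inequality (Tropp, 2015) gives
$$
\mathbb E\Bigl\|\sum_jZ_j\Bigr\|_{\rm op}\le C(\log T)\bigl(\sqrt{Sd^{m-1}}+d^{m/2}\bigr),
$$
as required. Also, by (12),
$$
\mathbb E\sum_{|\alpha|\ge2k_1}\tau^{2|\alpha|}\widehat\mu_0(\alpha)^2\le C\pi^2S\rho^{4k_1}.\tag{15}
$$

By Markov's inequality, (14) and (15) hold without expectations, with larger constants, on a set $\Omega$ containing at least half of the sign arrays. Fix $\omega\in\Omega$. Since $(S_*,d_*)$ is masked below $k_1$, for even $m\le2k_1-2$ we have
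$$
\pi z^{m/2}\max\{1,\sqrt{S/d}\}\le(4\lambda)^m(d/d_*)^{(m-1)/2}\le T^{-\delta/10}.\tag{16}
$$

**Constructing the remaining population.** For $2\le m\le2k_1-2$, define $\Gamma_m$ at distinct indices by the formula for cumulants in terms of moments:
$$
\Gamma_m(\alpha)=\sum_{\mathcal P\text{ a partition of }\alpha}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{\alpha'\in\mathcal P}t_{|\alpha'|}(\alpha').
$$
Set its other entries to zero, and set $\Gamma_m=0$ for the remaining $m\le K$.

Because $\pi S\le1$, a term with at least two blocks has Frobenius norm at most $C\pi^2Sz^{m/2}\le C\pi z^{m/2}$. Hence (14) and (16) show that every $\|\Gamma_m\|_\flat$ tends to zero as $T\to\infty$. Let $R$ be given by Lemma B.2. The moment–cumulant formula shows that:

- $\mathbb ER^\alpha=t_{|\alpha|}(\alpha)$ for $1\le|\alpha|\le2k_1-2$;
- $\mathbb ER^\alpha=0$ for odd $|\alpha|\le K$;
- $\sum_{|\alpha|=m}(\mathbb ER^\alpha)^2\le C\pi^2Sz^m$ for $2k_1\le m\le K$, since these moments are sums of products of entries of the $t_i$.

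Let $\mu_1$ be the law of $\lambda^{-1}R\,\mathbf 1\{\|R\|_\infty\le\lambda\}$. Each $R_b$ has variance one, so Gaussian hypercontractivity (Janson, 1997) gives $\|R_b\|_{L^s}\le s^{K/2}$ for $s\ge2$. Taking $s=\log T$ shows that $\Pr(\|R\|_\infty>\lambda)\le T^{-9}$. By Cauchy–Schwarz,
$$
|\widehat\mu_1(\alpha)-\lambda^{-|\alpha|}\mathbb ER^\alpha|\le T^{-2},\qquad|\alpha|\le K.\tag{17}
$$

**Bounding the information.** In (13), the terms of degree below $2k_1$ cancel up to the errors in (17). Those errors contribute at most $CT^{-4}$ in total, because $\sum_\alpha\tau^{2|\alpha|}\le e$. The remaining terms from $\mu_0$ are bounded by (15). Those from $\mu_1$ of degrees $2k_1,\dots,K$ obey the same bound, because $\tau^2z/\lambda^2=\rho^2$.

For higher degrees, take independent $x,x'\sim\mu_1$. We have $m!\sum_{|\alpha|=m}\widehat\mu_1(\alpha)^2\le\mathbb E\langle x,x'\rangle^m$ and $|\langle x,x'\rangle|\le d$. Thus
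$$
\sum_{|\alpha|>K}\tau^{2|\alpha|}\widehat\mu_1(\alpha)^2\le e\,d^{-K}\mathbb E\langle x,x'\rangle^K\le e\,d^{-K}\|\mathbb ER^{\otimes K}\|_F^2\le Cd^{-K/2}\le CT^{-3}.
$$
Here $\mathbb ER^{\otimes K}$ is a sum of products of at most $K/2$ cumulants, each of Frobenius norm at most $2\sqrt d$.

Faintness at $k_1$ now gives
$$
N\chi^2\le CN\pi^2S\varepsilon^{4k_1}+CT^{-2}\le CSd_*/A+CT^{-2}\le Sd/64 .
$$
This bounds the information in the single records when $\omega$ is uniform on $\Omega$. Lemma B.1 yields $n^\star\ge cSd/\varepsilon^2\ge cD(AN)/(A\varepsilon^2)$. Together with (11), this proves Theorem 3.1.

**Hölder decoders.** Divide $[0,1]^r$ into $M_0\asymp M$ cubes of side $s\asymp\varepsilon^{1/\beta}$, with $s\ge2(2\rho)^{1/\beta}$. Take $S=\min\{\lfloor S_*\rfloor,M_0\}$ of their centers $x_j$, let $P_X$ be uniform on them, and put
$$
g(x)=\sum_{j\le S}\bigl(1-2\|x-x_j\|_\infty/s\bigr)_+\,\rho\omega_j/\sqrt d .
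$$
This function satisfies the Hölder condition. Let $\mu_0$ be $\frac18(\nu_g+\nu_{-g})$, rescaled by $1/\tau$. It has mass $1/4$ and satisfies (12), which is all that the preceding argument used.

Taking $d=1$, $S=M_0$ and $\nu$ symmetric makes the single records uniform signs, which gives (11) as before. This proves Theorem 3.4. ∎

### B.3 Proof of Theorem 3.3

Take $S=M/2$, $g(j+S)=-g(j)$ and $\omega$ uniform. Let $P_X$ be uniform on one preimage of each state. Lemma B.1 still applies, after averaging the prediction for $j$ with the negative of that for $j+S$.

Let $d=\max\{1,\lfloor c'm\rfloor\}$ for a small constant $c'$. If $d=1$, the single records are uniform signs and carry no information. Suppose $d\ge2$.

(a) The array $\Sigma=(\sum_j\omega_j^\alpha)_{1\le|\alpha|\le2k}$ has entropy at most $d^{2k}\log M\le Sd/128$. Let $\varphi_\omega$ be the density of a single record relative to uniform signs. Pairing opposite states and using the arithmetic–geometric mean inequality gives
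$$
\varphi_\omega\ge(1-\rho^2/d)^{d/2}\ge1/2 .
$$
Let $\omega'$ be a conditionally independent copy of $\omega$ given $\Sigma$. The Fourier coefficients of $\varphi_\omega$ and $\varphi_{\omega'}$ agree through degree $2k+1$. Therefore
$$
\mathrm I(\omega;\widetilde Y_1,\dots,\widetilde Y_N\mid\Sigma)\le2N\,\mathbb E\|\varphi_\omega-\varphi_{\omega'}\|_2^2\le\frac{8N}S\sum_{i\ge2k+2}\frac{\rho^{2i}}{i!}\le\frac{Sd}{128},
$$
provided $c_k$ is small. Add the entropy of $\Sigma$ and apply Lemma B.1.

(b) Make the last $q-d$ outcomes identically zero. The two sums then take at most $(N+1)^{d^2}$ values. They carry information at most $d^2\log(N+1)\le Sd/64$, and Lemma B.1 applies. ∎

## C Proof of Proposition 3.2

If $N\le qM^2\varepsilon^{-4}$, then $(M,q)$ is faint at every order.

In the second range, $(M,M^{1/(2k-1)})$ is masked at orders up to $k$ and faint at all larger orders. This gives the lower bound.

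For the upper bound, no pair is faint at order one, so every hidden pair is masked there. Being masked at $j-1$ implies $d\le16M^{1/(j-1)}$, which rules out faintness at $j$ when $j\le k$. By induction, every hidden pair is masked at $k$. Hence
$$
(Sd)^{2k-1}\le16^{2k}M^2S^{2k-2}\le(16M)^{2k},
$$
and $Sd\le256\,M^{1+1/(2k-1)}$. ∎
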